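# Hybrid Column-and-Constraint Generation Can Be Exponentially Slower Than Its Components in a Distributionally Robust Facility Location Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsang and Shehadeh solve a trade-off model for capacitated facility location with a hybrid column-and-constraint generation (hC&CG) algorithm, which adds the cuts of both primal and dual C&CG. They prove that it terminates, and they find it faster than both components and than Benders' decomposition (BD). We determine how far these findings can be strengthened. We consider the fully robust end of their model, the mean-support ambiguity set, and master problems solved exactly and without a floor on the objective.

With $m$ customers, the worst-case number of hC&CG iterations over all instances, starting points, and tie-breaking rules is exactly $2^m+1$. Our main result is that combining the cuts can itself cause exponential behavior. For every tolerance in $(0,1)$, we construct instances with $m$ sites, $m$ customers, and at most one cardinality constraint with the following property. From the all-zero start, however ties are broken, hC&CG needs $\Omega(2^m/\sqrt m)$ iterations, while primal C&CG, dual C&CG, and BD each stop within four. Without side constraints, an exponential separation holds for every fixed tolerance below $1/4$. At an inverse-polynomial tolerance, the $\Omega(2^m/\sqrt m)$ bound for hC&CG also holds for Euclidean instances in the plane.

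**Keywords:** Facility location, distributionally robust optimization, column-and-constraint generation, iteration complexity

## 1. Introduction

In this paper, we study the worst-case behavior of decomposition algorithms for the capacitated fixed charge facility location problem (CFLP) with ambiguous demand. Tsang and Shehadeh formulate a trade-off (TRO) model for this problem, in which a parameter $\theta$ interpolates between the sample average model ($\theta=0$) and the distributionally robust model ($\theta=1$). Their Spectrum Search Algorithm computes the optimal plans for all $\theta$ by calling hC&CG repeatedly, beginning with $\theta\in\{0,1\}$.

Each iteration of hC&CG finds a demand scenario and a dual extreme point of the second-stage problem. Primal C&CG (pC&CG) builds a cut from the scenario, dual C&CG (dC&CG) builds one from the extreme point, and hC&CG adds both. Either cut is at least as strong as the BD cut. Tsang and Shehadeh prove finite termination in their Theorem 4. In their experiments at $\theta=1$, hC&CG is the fastest of the four algorithms, with average speedups of 85 and 90 over its components on one benchmark.

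Two improvements suggest themselves: a polynomial iteration bound for hC&CG, and a guarantee that it is never much slower than its components. We show that neither holds.

### 1.1. Contributions

All results concern $\theta=1$, the mean-support ambiguity set, and the exact runs defined in Section 3. A run is *cold* if it starts from the all-zero solution.

- We show that the longest run of hC&CG with $m$ customers has exactly $2^m+1$ iterations (Theorem 1). The lower bound uses a chosen start and chosen ties.
- For every tolerance, we construct instances with $m$ sites, $m$ customers, and at most one cardinality constraint on which every cold run of hC&CG has $\Omega(2^m/\sqrt m)$ iterations. Every cold run of pC&CG, dC&CG, and BD has at most four (Theorem 2). With $m=100$ and a tolerance of 2%, no side constraint is needed, and hC&CG takes more than $10^{28}$ iterations.
- We obtain an exponential separation between cold runs without side constraints at every fixed tolerance below $1/4$ (Theorem 3).
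- We extend the $\Omega(2^m/\sqrt m)$ bound for cold runs of hC&CG to planar Euclidean costs without side constraints, at a tolerance of order $m^{-4}$ (Theorem 4).

### 1.2. Structure of the Paper

Section 2 discusses earlier work, and Section 3 defines the model and the algorithms. Section 4 gives the worst-case iteration count. Section 5 constructs and analyzes the hard instances, and Section 6 derives the main lower bounds. Section 7 concludes. Proofs are in Appendix A.

## 2. Relevant Literature

Thiele et al. (2009) applied BD to two-stage robust optimization. Zeng and Zhao (2013) introduced pC&CG and bounded its iterations by the number of extreme points of the uncertainty set. The upper bound in our Theorem 1 is their argument. Saif and Delage (2021) and Tan et al. (2024) used dual variants, and Tsang et al. (2023) allowed inexact master problems. Qi and Yang (2026) showed that few dual extreme points preserve the optimal value when the first stage is convex. They also observed that generating such points usually takes fewer iterations than generating scenarios.

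Kelley's cutting-plane method can need exponentially many iterations, by an example due to Nemirovski (see Nesterov, 2004, Section 3.3.2). We borrow its principle: there are many trial points, and the cut from one says nothing about the others. The closest result on the harm done by stronger cuts is that of Shah et al. (2024). They proved that one added cut can enlarge a strong-branching tree exponentially. Cheng and Basu (2026) proved related sensitivity results for branch-and-cut. These works concern branching and do not apply to C&CG.

Long et al. (2024) derived explicit worst-case distributions for two-stage problems with supermodular recourse, including facility location. Our bounds should therefore be read as statements about the algorithm, and not about the number of scenarios that the model needs.

To our knowledge, no earlier work gives an exponential lower bound for hC&CG or shows that it can be exponentially slower than one of its components. Our instances do so for both components and BD at once.

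## 3. Problem Setting

Site $i\in I$ has fixed cost $c^{\rm f}_i\ge0$ and capacity $C_i$. Serving customer $j\in J$ from $i$ costs $t_{i,j}\ge 0$ per unit, and unmet demand costs $U>\max t_{i,j}$ per unit. A *plan* is a vector $o\in\mathcal O\subseteq\{0,1\}^I$, which we identify with its set of open sites. The demand lies in a box $\mathcal S=[\underline d,\bar d]$ and has mean $\mu$. We write $d(A)=\sum_{j\in A}d_j$ and $|d|=d(J)$, and $e_j$ is a unit vector. The recourse function is

$$Q(o,d)=\min_{x,u\ge0}\Big\{\sum_{i,j}t_{i,j}x_{i,j}+U\sum_ju_j:\ \sum_jx_{i,j}\le C_io_i,\ \ \sum_ix_{i,j}+u_j\ge d_j\Big\}.\tag{1}$$

Its dual feasible set is $\Pi=\{(w,v):w_j+v_i\le t_{i,j},\ 0\le w_j\le U,\ v_i\le0\}$. Each extreme point of $\Pi$ defines a *piece* $\ell(o,d)=w\cdot d+\sum_iC_iv_io_i$, and $Q$ is the maximum of the pieces. Every extreme point satisfies

$$v_i=\min\{0,\ \min_j(t_{i,j}-w_j)\},\tag{2}$$

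since otherwise $v_i$ could be moved in both directions. By Propositions 1 and 10 of Tsang and Shehadeh, the TRO model with $\theta=1$ and the mean-support set is

$$\upsilon^\star=\min_{o\in\mathcal O,\ \rho\in[0,U]^J}\Psi(o,\rho),\qquad \Psi(o,\rho)=c^{\rm f}\cdot o+\max_{d\in\mathcal S}\{Q(o,d)+\rho\cdot(\mu-d)\}.\tag{3}$$

We assume $\upsilon^\star>0$.

Each algorithm stores a set $\overline{\mathcal S}$ of scenarios and a set $\overline E$ of pieces, both initially empty. Its *master problem* minimizes $c^{\rm f}\cdot o+H(o,\rho)$ over the domain in (3), where

$$H(o,\rho)=\begin{cases}\max_{d\in\overline{\mathcal S}}\{Q(o,d)+\rho\cdot(\mu-d)\}&\text{for pC\&CG},\\ \max_{\ell\in\overline E,\ d\in\mathcal S}\{\ell(o,d)+\rho\cdot(\mu-d)\}&\text{for dC\&CG},\\ \max_{\ell\in\overline E,\ d\in\overline{\mathcal S}}\{\ell(o,d)+\rho\cdot(\mu-d)\}&\text{for BD}.\end{cases}\tag{4}$$

For hC&CG, $H$ is the larger of the first two expressions. These are the cuts (12d), (12e), and (17) of Tsang and Shehadeh.

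**Definition 1.** A *run* with tolerance $\varepsilon\in(0,1)$ performs the following steps in iteration $h=1,2,\dots$

1. Choose an optimal master solution $(o^h,\rho^h)$, and let $L$ be the larger of its value and $0$. For $h=1$ there are no cuts, any feasible pair may be chosen, and $L=0$.
2. Solve the *subproblem*: choose a vertex $d^h$ of $\mathcal S$ attaining the maximum in $\Psi(o^h,\rho^h)$, and a piece $\ell^h$ that equals $Q$ at $(o^h,d^h)$.
3. Let $\overline U$ be the least value of $\Psi$ found so far. Stop if $(\overline U-L)/\overline U<\varepsilon$. Otherwise, store $d^h$ and $\ell^h$.

The run is *cold* if $(o^1,\rho^1)=(0,0)$.

Algorithm 3 of Tsang and Shehadeh also permits inexact master solutions and places a floor, initially $0$, on the master objective. Every run above is an execution of their algorithm: raise the epigraph variable to meet the floor, and note that exact solves never trigger backtracking. Our lower bounds thus apply to their algorithm in the worst case. With exact solves, the floor matters only while the master value is negative. It then makes further solutions optimal, and we do not analyze executions that choose those.

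## 4. The Worst-Case Number of Iterations

We first give the sharp form of finite termination.

**Theorem 1.** *For every $m\ge1$ and $\varepsilon\in(0,1)$, the maximum number of iterations in a run of hC&CG on an instance with $m$ customers is $2^m+1$. It is attained with $2m+1$ sites and one cardinality constraint.*

The run that attains this bound relies on unfavorable ties and says nothing about the merit of combining cuts. The following sections address both points.

## 5. A Family of Hard Instances

The construction rests on the following form of the dual cut of a piece $\ell$:

$$\max_{d\in\mathcal S}\{\ell(o,d)+\rho\cdot(\mu-d)\}=\ell(o,\mu)+\sum_j\big[(\bar d_j-\mu_j)(w_j-\rho_j)^++(\mu_j-\underline d_j)(\rho_j-w_j)^+\big].\tag{5}$$

A dual cut therefore pulls $\rho$ toward $w$, much like the penalty in stabilized column generation (du Merle et al., 1999). We arrange for one such cut to hold $\rho$ at a point where each new scenario is useful only against the plan that produced it.

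### 5.1. The Instances

Fix integers $n\ge4$, $2\le k\le n-1$, and $p\ge1$. Put $T=2n^2$, fix an integer $G\ge6T$, and let

$$\kappa=n+1,\qquad M=8pG,\qquad F=(k+p)G-2T.$$

There are $n+3$ customers and $n+3$ sites.

| Customer | Range | Mean |
|---|---|---|
| $j\in[n]$ | $[n,\ n+1]$ | $n+\frac12$ |
| $y$ | $\{2\}$ | $2$ |
| $z$ | $[k-\frac32,\ k-\frac12]$ | $k-\frac34$ |
| $r$ | $[1,\ 2]$ | $1+\lambda$ |

| Site | Capacity | Fixed cost |
|---|---|---|
| local site $i\in[n]$ | $\kappa$ | $G+\kappa$ |
| $a$ | $C_a=\kappa(n-k)+1$ | $1$ |
| $b$ | $3T$ | $0$ |
| $g$ | $3T$ | $F$ |

The unit costs have the form $t_{i,j}=\pi_j+\tau_{i,j}$, where $\pi_j\ge2$ and

$$\begin{aligned}&\tau_{i,i}=\tau_{i,z}=-1\quad(i\in[n]),\qquad \tau_{a,j}=\tau_{g,j}=0\quad(j\in[n]\cup\{y\}),\\&\tau_{b,z}=\tau_{b,r}=0,\qquad\tau_{b,y}=M,\qquad\tau_{g,z},\tau_{g,r}\ge0,\qquad\tau_{i,j}\ge M\ \text{ otherwise}.\end{aligned}\tag{6}$$

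Set $U=\lceil2T\max t_{i,j}\rceil$ and $\lambda=1/U$. If $p=1$, then $\mathcal O=\{0,1\}^I$. If $p>1$, at most $k$ local sites may be opened. The *basic instance* has $\pi_j=2$ for all $j$ and equality throughout (6).

All demands are positive, $|\bar d|<T$, and $\kappa n<T$. The multiplier $\rho_y$ has no effect, so we ignore it in statements about $\rho$.

For a plan $o$, let $B\subseteq[n]$ be its open local sites, let $A=[n]\setminus B$, and put $D(o)=\kappa(k-|B|)+1$. For a $k$-set $B$, we call $o^B=B\cup\{a,b\}$ a *trap*. Let $d^*=\bar d-e_r$. Define the *anchor* $\ell^0(o,d)=\pi\cdot d-\kappa|B|$ and the *excess* $W=Q-\ell^0$. Then

$$c^{\rm f}\cdot o+Q(o,d)=\pi\cdot d+G|B|+o_a+Fo_g+W(o,d).\tag{7}$$

**Lemma 1.** *The following hold for all $o\in\mathcal O$ and $d\in\mathcal S$.*

*(a) $W(o,d)\ge0$. If $g$ is closed, then*
$$W(o,d)\ge(\kappa|B|-d(B)-d_z)^++M(d(A)+2-C_ao_a)^++M(1-o_b).\tag{8}$$
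*In particular, $W(o,d)\ge MD(o)^+$ if $g$ is closed and $d\in\{\bar d,d^*\}$.*

*(b) For a trap,*
$$W(o^B,d)=(\kappa k-d(B)-d_z)^++M(d(A)-\kappa(n-k)+1)^+.\tag{9}$$

*(c) $G|B|+\frac M2D(o)^+\ge(k+p)G$, and $\upsilon^\star=\pi\cdot\mu+F$.*

Thus opening $g$ is optimal, and the single scenario $d^*$ exposes every trap. The small first term in (9) will keep hC&CG from finding this scenario.

### 5.2. The Runs of hC&CG

The first two iterations produce the anchor.

**Lemma 2.** *In a cold run of any of the four algorithms, $d^1=\bar d$ and $\ell^1$ has $w=U\mathbf 1$. Moreover, $\ell^1(o,d)\le-T$ whenever $b$ is open. For hC&CG and pC&CG, $d^2=\underline d$ and $\ell^2=\ell^0$.*

Let $d^B$ be the vertex of $\mathcal S$ that is high on $A\cup\{z\}$ and low on $B\cup\{r\}$. Put

$$\rho^*=\pi+Me_r-\tfrac32e_z,\qquad\varphi^*=\pi\cdot\mu+kG+1+\lambda M+\tfrac38.$$

Then $\rho^*\in[0,U]^J$ and $\upsilon^\star-\varphi^*>pG-3T>0$.

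**Proposition 1.** *Consider the hC&CG master with the cuts of Lemma 2 and those generated at $(o^B,\rho^*)$ for all $B$ in a family $\mathcal V$ of $k$-sets.*

*(a) For every $k$-set $B$, the subproblem at $(o^B,\rho^*)$ has a unique solution, whose scenario is $d^B$.*

*(b) If the $k$-set $B$ is not in $\mathcal V$, the minimum of the master objective at $o^B$ is $\varphi^*$, attained only at $\rho^*$.*

*(c) At every other plan $o$ and every $\rho$, the master objective is at least $\upsilon^\star$. Equality implies $\Psi(o,\rho)=\upsilon^\star$.*

By induction, iterations $3,\dots,\binom nk+2$ visit each trap once. Up to that point $L\le\varphi^*$ and $\overline U\ge\upsilon^\star$. The next iteration closes the gap by part (c), because the master is a relaxation of (3). This gives the following count.

**Corollary 1.** *If $\varepsilon\le(pG-3T)/\upsilon^\star$, every cold run of hC&CG has exactly $\binom nk+3$ iterations.*

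### 5.3. The Runs of pC&CG, dC&CG, and BD

On the basic instance, two suitable cuts suffice.

**Lemma 3.** *On the basic instance, suppose that for all feasible $(o,\rho)$,*
$$H(o,\rho)\ge-\kappa|B|+\rho\cdot(\mu-\underline d),\tag{10a}$$
$$H(o,\rho)\ge-\kappa|B|+MD(o)+\rho\cdot(\mu-d^*)\quad\text{if $g$ is closed}.\tag{10b}$$
*Then at every optimal master solution, $\Psi$ exceeds the master value by less than $3T$.*

**Proposition 2.** *On the basic instance with $\varepsilon\ge3T/\upsilon^\star$, every cold run of pC&CG, dC&CG, or BD has at most four iterations. If BD pairs each piece only with the scenario from the same iteration, it has at most five.*

Each of these algorithms profits from a cut that it lacks. Without the anchor, pC&CG sets $\rho_j=0$ on $[n]$ and finds $d^*$. Without primal cuts, dC&CG and BD try the very poor plan $\{b\}$, whose piece exposes all the traps.

## 6. Exponential Lower Bounds

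Combining Corollary 1 and Proposition 2 yields the main result.

**Theorem 2.** *Let $m\ge7$, $2\le k\le m-4$, and $\varepsilon\in(0,1)$. There is an instance with $m$ sites and $m$ customers on which*

*(a) every cold run of hC&CG has exactly $\binom{m-3}{k}+3$ iterations;*

*(b) every cold run of pC&CG, dC&CG, and BD has at most four iterations.*

*If $\varepsilon<1/(k+1)$, then $\mathcal O=\{0,1\}^I$. Otherwise, $\mathcal O$ is defined by one cardinality constraint.*

For $k=\lfloor(m-3)/2\rfloor$, the count is $\Theta(2^m/\sqrt m)$, within a factor $O(\sqrt m)$ of Theorem 1. With this $k$ and fixed $\varepsilon$, all numerators and denominators in the data are polynomial in $m$. Taking $m=100$, $k=48$, and $\varepsilon=0.02<1/49$ gives the example in Section 1.1.

The cardinality constraint can also be avoided at a fixed tolerance, at the price of a smaller exponent.

**Theorem 3.** *Fix $\varepsilon\in(0,1/4)$. For infinitely many $k$, there is an instance with $O(k)$ sites and customers and $\mathcal O=\{0,1\}^I$ on which every cold run of hC&CG has at least $2^k$ iterations, while every cold run of pC&CG, dC&CG, and BD has at most four.*

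The costs in these two theorems are not metric. The lower bound for hC&CG, however, also holds for Euclidean costs, which Tsang and Shehadeh use in their experiments.

**Theorem 4.** *Let $n\ge4$ and $0<\varepsilon\le1/(4000n^4)$. There is an instance with $n+3$ sites and $n+3$ customers at rational points of the plane, Euclidean unit costs, and $\mathcal O=\{0,1\}^I$, on which every cold run of hC&CG has exactly $\binom{n}{\lfloor n/2\rfloor}+3$ iterations.*

We close with three remarks on the instances of Theorem 2.

**Remark 1.** The proof of Proposition 1 uses the dual cuts other than the anchor only to show that they do not interfere. Hence adding the single dual cut of $\ell^2$ to pC&CG raises its iteration count from at most four to $\binom nk+3$.

**Remark 2.** In every nonfinal iteration of hC&CG, the subproblem has a unique scenario and a unique piece. Selecting among optimal dual extreme points, in the spirit of Magnanti and Wong (1981), cannot shorten the run.

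**Remark 3.** The lower bound tolerates some inexactness. Suppose that, from iteration 3 on, the master is solved only to a relative gap of at most $(pG-3T)/\upsilon^\star$, and the returned $\rho$ is optimal for the returned plan. While an unvisited trap remains, Proposition 1 still forces the solver to return one, together with $\rho^*$.

## 7. Conclusion

With exact master problems and the mean-support set, finite termination of hC&CG at $\theta=1$ can be sharpened to $2^{|J|}+1$ iterations and no further. Nor is there a polynomial bound on its iterations in terms of the instance size and the iterations of pC&CG, dC&CG, and BD. The Spectrum Search Algorithm inherits these lower bounds when it uses hC&CG, since it always solves the case $\theta=1$.

Our results do not contradict the advantage of hC&CG on random instances. They also depend on the start: by Lemma 3, storing $\underline d$ and $d^*$ in advance resolves the basic instance. We leave open whether the lower bound holds with identical capacities and fixed costs, and whether the separation holds for Euclidean costs.

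## Appendix A. Mathematical Proofs

### Appendix A.1. Proof of Theorem 1

If $d^h$ is already stored, then $\Psi(o^h,\rho^h)\le L$ and the run stops. Since $\mathcal S$ has at most $2^m$ vertices, there are at most $2^m+1$ iterations.

For the lower bound, let $\mathcal S=[0,1]^m$, $\mu=\frac12\mathbf 1$, $U=2$, and $c^{\rm f}=0$. The sites are:

- $m$ dedicated sites of capacity 1, each serving its own customer at cost 0 and the others at cost 1;
- $m$ shared sites of capacity 1, serving everyone at cost 0;
- a backup of capacity $m$, serving everyone at cost 1.

At most $m-1$ of the dedicated and shared sites may be opened. Then $Q(o,\mathbf 1)\ge1$, and averaging over $d\in\{0,\mathbf 1\}$ in (3) gives $\upsilon^\star\ge\frac12$.

Start with the backup open and $\rho=2\cdot\mathbf 1$. The subproblem may return $d=0$ and the zero piece. All later master values are then nonnegative.

For $\emptyset\ne A\subseteq[m]$, let $o_A$ open the backup, the dedicated sites outside $A$, and $|A|-1$ shared sites. Then $Q(o_A,d)=(d(A)-|A|+1)^+$. At $(o_A,0)$, the subproblem may return the indicator vector $\mathbf 1_A$ and the piece with $w=\mathbf 1_A$. This piece has $v_i=-1$ for shared sites and for dedicated sites in $A$, and $v_i=0$ otherwise. It is an extreme point: the tight constraints $w_j\ge0$ for $j\notin A$ and those of the backup determine $w$, and (2) determines $v$.

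At $(o_{A'},0)$, both resulting cuts are at most $(|A\cap A'|-|A'|+1)^+$, which vanishes unless $A'\subseteq A$. List the nonempty sets by nondecreasing size. Each $(o_A,0)$ then has master value $0$ when its turn comes, so it is optimal. The relative gap is $1$ for $2^m$ iterations. ∎

### Appendix A.2. Proof of Lemma 1

(a) All costs are positive, so an optimal solution of (1) meets the demand constraints with equality. Its cost is

$$\pi\cdot d+\sum_{i,j}\tau_{i,j}x_{i,j}+\sum_j(U-\pi_j)u_j,$$

and $U-\pi_j\ge M$. The flow on arcs with $\tau=-1$ is at most $\min\{\kappa|B|,\,d(B)+d_z\}$. This gives $W\ge0$ and the first term of (8).

Suppose $g$ is closed. The customers in $A\cup\{y\}$ receive at most $C_ao_a$ from $a$, and each other unit of their demand adds at least $M$. If $b$ is also closed, so does each unit of $d_r\ge1$. This proves (8). For $d\in\{\bar d,d^*\}$, we have $d(A)+2-C_a=D(o)$.

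(b) Let each site in $B$ serve its own customer and then as much of $z$ as possible. Let $a$ serve $A$ and then as much of $y$ as possible. Let $b$ serve the rest of $y$, $z$, and $r$. This flow attains (8).

(c) If $|B|>k$, then $p=1$ and $G|B|\ge(k+p)G$. If $|B|\le k$, then $\frac M2D(o)\ge(k-|B|)G+pG$. This proves the inequality.

Since $2\mu-d^*\in\mathcal S$, averaging over this point and $d^*$ in (3) gives

$$\Psi(o,\rho)\ge\pi\cdot\mu+G|B|+Fo_g+\tfrac12W(o,d^*)\ge\pi\cdot\mu+F.$$

The last step is immediate if $g$ is open. Otherwise it follows from (a) and the inequality just proved. Equality holds at $o=\{b,g\}$ and $\rho=\pi$, because $Q(\{b,g\},d)=\pi\cdot d$. ∎

### Appendix A.3. Proof of Lemma 2

We have $Q(0,d)=U|d|$, so $d^1=\bar d$ and $w=U\mathbf 1$. By (2), $v_b\le-2U/3$. Hence $\ell^1\le UT-2UT\le-T$ when $b$ is open.

Since $\rho\le w$, the maximum in the dual cut of $\ell^1$ is attained at $\bar d$, so the primal cut dominates it. The second master of both hC&CG and pC&CG therefore minimizes $c^{\rm f}\cdot o+Q(o,\bar d)+\rho\cdot(\mu-\bar d)$. Thus $\rho^2=U\mathbf 1$. By (7), $o^2$ minimizes $G|B|+o_a+Fo_g+W(o,\bar d)$.

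This quantity equals $F$ at $\{b,g\}$. By Lemma 1, it is at least $(k+p)G>F$ when $g$ is closed. It follows that

$$g\in o^2\subseteq\{b,g\}\quad\text{and}\quad W(o^2,\bar d)=0.\tag{A.1}$$

For any plan satisfying (A.1), the cheapest open site for each customer $j$ has unit cost $\pi_j$ and spare capacity. Hence $Q(o^2,d)=\pi\cdot d$ on $\mathcal S$, and $d^2=\underline d$. Complementary slackness gives $w=\pi$. By (2), $v_i=-1$ for local sites and $v_i=0$ otherwise, so $\ell^2=\ell^0$. ∎

### Appendix A.4. Proof of Proposition 1

*Step 1: the scenario at a trap.* By (9), the subproblem at $(o^B,\rho^*)$ maximizes, up to a constant,

$$(\kappa k-d(B)-d_z)^++\tfrac32d_z+M(d(A)-\kappa(n-k)+1)^+-Md_r.$$

This function is strictly increasing in $d_z$ and strictly decreasing in $d_r$. With $d_z=k-\frac12$, the first term has maximum $\frac12$, attained only when all of $B$ is low. The third term has maximum $M$, attained only when all of $A$ is high. So $d^B$ is the unique maximizer.

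*Step 2: the piece at a trap.* One optimal flow at $(o^B,d^B)$ is the following.

- Each $i\in B$ ships $n$ to customer $i$ and $1-\frac1{2k}$ to $z$, leaving spare capacity.
- Site $a$ ships $\kappa$ to each $j\in A$ and $1$ to $y$.
- Site $b$ ships $1$ to each of $y$ and $r$, leaving spare capacity.

Complementary slackness gives $v_i=0$ on $B\cup\{b\}$. It then gives, in turn, $w_y=\pi_y+M$, $v_a=-M$, and $w_j=\pi_j+M$ for $j\in A$. It also fixes $w$ on $B\cup\{z,r\}$. By (2), the piece is unique, and we denote it by $\ell^B$. This proves (a). Dual feasibility also gives $v_j\le-(M+1)$ for every local site $j\in A$.

*Step 3: effect on other traps.* Let $B'\ne B$ be a $k$-set and $s=|B'\setminus B|\ge1$. By (9),

$$W(o^{B'},d^B)=(\tfrac12-s)^++M(1-s)^+=0.$$

Passing from $o^B$ to $o^{B'}$ closes sites with $v_i=0$ and opens $s$ sites with $v_i\le-(M+1)$. Since $\ell^B\le Q$ and $W(o^B,\cdot)\le M+\frac32$, every $d\in\mathcal S$ satisfies

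$$\ell^B(o^{B'},d)\le\ell^0(o^B,d)+M+\tfrac32-\kappa(M+1)s<\ell^0(o^{B'},d).$$

At $o^{B'}$, both cuts from $B$ are therefore dominated by the dual cut of the anchor. So is the dual cut of $\ell^1$, because $\ell^1\le-T\le\ell^0$ there.

*Step 4: unvisited traps.* Put $\sigma=\rho-\pi$ and $K=H(o,\rho)-\ell^0(o,\mu)$. The master objective is $\pi\cdot\mu+Z$, where

$$Z=G|B|+o_a+Fo_g+K.$$

A stored scenario $d$ contributes $W(o,d)+\sigma\cdot(\mu-d)$ to the maximum defining $K$. The anchor contributes $N(\sigma)=\max_{d\in\mathcal S}\sigma\cdot(\mu-d)\ge0$.

Let $\tilde d\in\mathcal S$ have $z$ high, $r$ low, and $\tilde d_j=n+(\frac12-\lambda)/(\frac34-\lambda)$ for $j\in[n]$. Then $\mu=\lambda\bar d+\frac14\underline d+(\frac34-\lambda)\tilde d$. Average the contributions of $\bar d$, $\underline d$, and the anchor with these weights. Since $N(\sigma)\ge\sigma\cdot(\mu-\tilde d)$, we obtain, for every plan,

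$$K\ge\lambda W(o,\bar d)+\tfrac14W(o,\underline d).\tag{A.2}$$

Equality requires $\tilde d$ to attain $N(\sigma)$. As $\tilde d_j$ is interior to its range, this forces $\sigma_j=0$ for $j\in[n]$. Equality also requires the three contributions to coincide, which then gives $\sigma_r=W(o,\bar d)$ and $\sigma_z=-W(o,\underline d)$.

At a trap, $W(o^B,\bar d)=M$ and $W(o^B,\underline d)=\frac32$. Hence the objective is at least $\varphi^*$, with equality only at $\rho^*$. At $\rho^*$, the three contributions all equal $\lambda M+\frac38$. If $B\notin\mathcal V$, Step 3 shows that no other cut exceeds them. This proves (b).

*Step 5: other plans.* Suppose $g$ is closed and $o$ is not an unvisited trap. We show that $Z\ge(k+p)G>F$.

- If $|B|>k$, then $p=1$ and $Z\ge(k+1)G$.
- If $|B|=k-s$ with $s\ge1$, then $\underline d(A)+2-C_a=ns-(n-k)+1\ge s$. By (8) and (A.2), $K\ge Ms/4=2pGs$. Hence $Z\ge kG+(2p-1)Gs$.
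- If $|B|=k$ and $a$ or $b$ is closed, then $W(o,\underline d)\ge M$ by (8). Hence $K\ge2pG$.
- If $o=o^B$ with $B\in\mathcal V$, average the contribution of $d^B$ with that of the anchor at $2\mu-d^B\in\mathcal S$. This gives $K\ge\frac12W(o,d^B)\ge M/2$.

If $g$ is open, then $Z\ge F$. Equality requires $B=\emptyset$, $o_a=0$, and $K=0$. In that case $N(\sigma)=0$, so $\rho=\pi$ by (5). Also $W(o,\bar d)=0$ by (A.2). The plan therefore satisfies (A.1), so $Q(o,d)=\pi\cdot d$ and $\Psi(o,\rho)=\upsilon^\star$. This proves (c). ∎

### Appendix A.5. Proof of Lemma 3

Let $g$ be closed. If $D(o)\le0$, use (10a). Otherwise, average (10a) and (10b), noting that $\rho\ge0$ and $\mu\ge(\underline d+d^*)/2$. In both cases the master objective is at least

$$G|B|+\tfrac M2D(o)^+\ge(k+p)G>F+2|\mu|=\upsilon^\star.$$

The master value is at most $\upsilon^\star$, so every optimal solution opens $g$. Then $Q(o,d)\le2|d|<2T$, and

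$$\Psi(o,\rho)<c^{\rm f}\cdot o+2T+\rho\cdot(\mu-\underline d)\le c^{\rm f}\cdot o+H(o,\rho)+\kappa|B|+2T.$$

Since $\kappa|B|<T$, the claim follows. ∎

### Appendix A.6. Proof of Proposition 2

By Lemma 3 and $\overline U\ge\upsilon^\star$, a run stops as soon as its master satisfies (10). We use three observations.

(O1) For $\rho\ge0$ and any numbers $\alpha_0,\alpha_1$,

$$\max\{\alpha_0+\rho\cdot(\mu-\underline d),\ \alpha_1+\rho\cdot(\mu-\bar d)\}\ge(1-\lambda)\alpha_0+\lambda\alpha_1+\sum_{j\ne y}(\mu_j-\underline d_j-\lambda)\rho_j.$$

The coefficient of $\rho_r$ in the sum is zero, and the others are positive. If $0\le\alpha_1-\alpha_0\le U$, the left side therefore has minimum $(1-\lambda)\alpha_0+\lambda\alpha_1$ on $[0,U]^J$, attained only at $\rho=(\alpha_1-\alpha_0)e_r$.

(O2) The function $Q(o,\cdot)$ grows at rate at least $1$ in every coordinate. If $b$ or $g$ is open, it grows at rate at most $2$ in $d_r$. For such a plan and $\rho=\Delta e_r$ with $\Delta>2$, the subproblem must return $d^*$.

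(O3) At the plan $\{b\}$, complementary slackness forces $w_j=M+2$ on $[n]\cup\{y\}$ and $w_z=w_r=2$. By (2), the only piece that can be returned there is

$$\ell^b(o,d)=\ell^0(o,d)+M\big(d([n])+2-\kappa|B|-C_ao_a-3To_g\big).$$

When $g$ is closed, $\ell^b(o,d^*)\ge-\kappa|B|+MD(o)$.

*pC&CG.* By Lemma 2, the third master contains $\bar d$ and $\underline d$. If $b$ or $g$ is open, then $\Delta=Q(o,\bar d)-Q(o,\underline d)$ lies in $[n+2,U]$, and (O1) gives the minimum over $\rho$. If both are closed, the lower bound in (O1) still applies. Opening $b$ is then free and strictly lowers $Q$ in both scenarios, by serving $r$ more cheaply.

Thus $o^3$ opens $b$ or $g$, and $\rho^3=\Delta e_r$. By (O2), $d^3=d^*$. Since $Q\ge\ell^0\ge-\kappa|B|$ and $Q\ge\ell^b$, the fourth master satisfies (10).

*dC&CG and BD.* The second master minimizes $c^{\rm f}\cdot o+\ell^1(o,\bar d)+\rho\cdot(\mu-\bar d)$. It sets $\rho=U\mathbf 1$, and it opens $g$ because $3T(U-2)>F$. With $g$ open, $Q$ grows at rate at most $2$ in every coordinate, so $d^2=\underline d$.

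Site $g$ has spare capacity, and all unit costs are at least 1. Complementary slackness therefore shows that $\ell^2$ has $v_g=0$ and $1\le w_j\le2$ for all $j$. By (2), $v_a=v_b=0$ and $v_i\in[-1,0]$ for local sites. Hence $\ell^2\ge-\kappa|B|$, which gives (10a).

Let $\psi(\rho)=\max_{d\in X}\{w\cdot d+\rho\cdot(\mu-d)\}$, where $X=\mathcal S$ for dC&CG and $X=\{\underline d,\bar d\}$ for BD. The third master objective

- equals $\psi(\rho)$ at $\{b\}$, because $\ell^1\le-T$ there;
- is at least $1+\psi(\rho)$ if any other site is open;
- is at least $U|\mu|>1+\psi(0)$ at $o=0$.

So $o^3=\{b\}$ and $\ell^3=\ell^b$. For dC&CG, this gives (10b). For BD, (O1) gives $\rho^3=\Delta e_r$ with $\Delta=w\cdot(\bar d-\underline d)\in[n+2,2n+4]$. Then $d^3=d^*$ by (O2), and (10b) holds again.

*BD with matched pairs.* Here $X=\{\underline d\}$, and the same three comparisons give $o^3=\{b\}$, $\rho^3=0$, and $d^3=\bar d$. By (O1), the minimum of the fourth master at $\{b\}$ is $(1-\lambda)\psi(0)+\lambda Q(\{b\},\bar d)<\psi(0)+1$. All other plans still have value at least $\psi(0)+1$. Thus $o^4=\{b\}$, and (O1) and (O2) give $d^4=d^*$. The fifth master satisfies (10). ∎

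### Appendix A.7. Proof of Theorem 2

Let $n=m-3$. Take $p=1$ if $\varepsilon<1/(k+1)$, and $p=\lceil2k/(1-\varepsilon)\rceil$ otherwise. In the second case $p/(k+p)\ge(1+\varepsilon)/2$. In both cases,

$$\eta=\min\{\varepsilon,\ p/(k+p)-\varepsilon\}\in(0,\tfrac12).$$

Use the basic instance with $G=\lceil3T/\eta\rceil$. Since $G\le\upsilon^\star<(k+p)G$,

$$\frac{3T}{\upsilon^\star}\le\eta\le\varepsilon\le\frac p{k+p}-\eta\le\frac{pG-3T}{\upsilon^\star}.\tag{A.3}$$

Corollary 1 and Proposition 2 now apply. ∎

### Appendix A.8. Proof of Theorem 3

Fix a rational $\alpha\in(0,1/3)$ with $\varepsilon<\alpha/(1+\alpha)$, and an integer $c\ge2$ with $c^{1-3\alpha}\ge4\mathrm e$. Let $k\ge2$ be such that $p=\alpha k$ is an integer. Put $n=ck$ and $q=3p-2$, so that $1\le q<k\le n-k$. Choose $G$ as in Appendix A.7 for this $p$.

Modify the basic instance as follows.

- Set $\mathcal O=\{0,1\}^I$, $\kappa=3$, and $C_a=2(n-k)-q$, and delete $y$.
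- Give each customer $j\in[n]$ the range $[1,2]$ and mean $\frac32$.
- Add a twin $j'$ with fixed demand 1 for each $j\in[n]$, and a site $a'$ with capacity $n-k$ and fixed cost 1.
- Let the new unit costs be 1 from local site $j$ to $j'$, 2 from $a'$ and $g$ to every twin, and $M+2$ otherwise.

We set $\pi_{j'}=2$ and ignore $\rho_{j'}$. Traps now open $a'$ as well, so (7) and $Z$ gain the term $o_{a'}$. We redefine $D(o)=3(k-|B|)+q$. The bounds $|\bar d|<T$ and $\kappa n<T$ still hold. We give each computation that changes.

*Lemmas 1 and 2.* The flow on arcs of cost 1 is at most $\min\{3|B|,\,d(B)+|B|+d_z\}$. For $g$ closed, (8) becomes

$$W\ge(2|B|-d(B)-d_z)^++M(d(A)-C_ao_a)^++M(|A|-(n-k)o_{a'})^++M(1-o_b).$$

Equality holds when $b$ is open, since $b$ absorbs both overflows at cost $M+2$. At $\bar d$ and $d^*$, the right side is at least $MD(o)^+$.

The inequality in Lemma 1(c) holds as before for $|B|\le k$. For $k<|B|<k+p$, it holds because $D(o)\ge1$. For larger $B$, it is trivial. The value of $\upsilon^\star$ and Lemma 2 follow as before.

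*Lemma 3 and Proposition 2.* The piece in (O3) becomes

$$\ell^b=\ell^0+M\big(d([n])+n-3|B|-C_ao_a-(n-k)o_{a'}-3To_g\big).$$

For $g$ closed, it again satisfies $\ell^b(o,d^*)\ge-\kappa|B|+MD(o)$. The piece $\ell^2$ has $v_{a'}=0$. Both proofs are otherwise unchanged, so by (A.3) the three algorithms stop within four iterations.

*Proposition 1.* A trap has

$$W(o^B,d)=(2k-d(B)-d_z)^++M(d(A)-2(n-k)+q)^+.$$

Thus $W(o^B,\bar d)=qM$ and $W(o^B,\underline d)=\frac32$. Step 4 now gives $\rho^*=\pi+qMe_r-\frac32e_z\in[0,U]^J$ and

$$\varphi^*=\pi\cdot\mu+kG+2+\lambda qM+\tfrac38<\upsilon^\star-(pG-3T).$$

Step 1 again yields $d^B$. In Step 2, let each site in $B$ ship 1 to its customer, 1 to the twin, and $1-\frac1{2k}$ to $z$. Spread the overflow $q$ evenly over $A$ and serve it from $b$. This gives $v_i=0$ on $B$ and $w_j=M+2$ on $A$, so $v_j\le-(M+1)$ on $A$. For $s=|B'\setminus B|\ge1$, Step 3 becomes

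$$W(o^{B'},d^B)=M(q-s)^+,\qquad\ell^B(o^{B'},d)\le\ell^0(o^{B'},d)+qM+\tfrac32-3(M+1)s.$$

Call a trap $o^{B'}$ *fresh* if $|B'\setminus B|\ge q$ for every visited $B$. At a fresh trap, all cuts from visited traps are dominated by the anchor. The minimum there is $\varphi^*$, attained only at $\rho^*$.

Every other plan has a larger objective:

- A trap that is not fresh has $W(o,d^B)\ge M$ for some visited $B$. The last case of Step 5 gives $K\ge M/2$.
- If $g$ is closed and $|B|=k-s<k$, the twins give $W(o,\underline d)\ge Ms$, so $K\ge2pGs$.
- If $g$ is closed, $|B|=k$, and one of $a,a',b$ is closed, then $W(o,\underline d)\ge M$, so $K\ge2pG$.
- If $|B|>k$, then $Z\ge(k+1)G$. If $g$ is open, then $Z\ge F$.

By (A.3), hC&CG cannot stop while a fresh trap exists.

*Counting.* Each visit spoils at most

$$2^k\sum_{s\le3p}\binom ns\le2^k\Big(\frac{\mathrm ec}{3\alpha}\Big)^{3\alpha k}\le(2\mathrm e\,c^{3\alpha})^k$$

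traps, where we used $(\mathrm e/x)^x\le\mathrm e$ for $0<x\le1$. There are $\binom nk\ge c^k$ traps. At least $(c^{1-3\alpha}/2\mathrm e)^k\ge2^k$ visits are therefore needed. ∎

### Appendix A.9. Proof of Theorem 4

Take $k=\lfloor n/2\rfloor$, $p=1$, $G=6T$, and $R=25n^2(M+2)$. We realize (6) in the plane.

For $i=0,\dots,n$, let $\xi_i=i/(3n)$ and

$$\omega_i=\Big(\frac{1-\xi_i^2}{1+\xi_i^2},\ \frac{2\xi_i}{1+\xi_i^2}\Big).$$

These are rational unit vectors with first coordinates $\chi_i\in[\frac45,1]$. For $i\ne j$,

$$\|\omega_i-\omega_j\|=\frac{2|\xi_i-\xi_j|}{\sqrt{(1+\xi_i^2)(1+\xi_j^2)}}\ge\frac3{5n}.$$

Put $\gamma_0=R+1+M$ and $\gamma_j=R-1$ for $j\in[n]$. Let $s_j=(4R^2-\gamma_j^2)/(4R\chi_j-2\gamma_j)$ for $j=0,\dots,n$. Since $0.9R\le\gamma_j\le1.1R$, we have $R+\gamma_j/2\le s_j\le4R$. Place

- local site $i$ at $R\omega_i$, site $b$ at $(R+1)\omega_0$, and sites $a$ and $g$ at $(2R,0)$;
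- customer $j\in[n]$ at $s_j\omega_j$, customer $y$ at $s_0\omega_0$, customer $r$ at $(R+3)\omega_0$, and customer $z$ at the origin.

Expanding the square shows that $\|s_j\omega_j-(2R,0)\|=s_j-\gamma_j\ge0.45R$. Set $\pi_j=s_j-\gamma_j$ for $j\in[n]$, $\pi_y=s_0-\gamma_0$, $\pi_z=R+1$, and $\pi_r=2$. All equalities in (6) then hold by construction. From $a$ and $g$ to $z$ and $r$, we have $\tau\ge R-5\ge M$.

Each remaining pair consists of a customer at $s\omega_j$ and a site at $s'\omega_i$, with $i\ne j$, $s'\in\{R,R+1\}$, and $s'\le s\le4R$. Their distance $\zeta$ satisfies

$$\zeta^2=(s-s')^2+ss'\|\omega_i-\omega_j\|^2,\qquad \zeta+(s-s')\le2s\le8R.$$

Therefore

$$\zeta-(s-s')\ge\frac{R^2}{8R}\cdot\frac9{25n^2}\ge M+2.$$

The customer's value of $\pi$ is at most $s-R+1\le s-s'+2$, so $\tau\ge M$. This establishes (6).

Finally, $R\le225n^2G$, so $\upsilon^\star\le nG+4RT\le2000n^4G$. Since $G-3T=G/2$, Corollary 1 applies whenever $\varepsilon\le1/(4000n^4)$. ∎

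## References

Cheng, H., Basu, A., 2026. Theoretical challenges in learning for branch-and-cut. arXiv:2601.23249.

du Merle, O., Villeneuve, D., Desrosiers, J., Hansen, P., 1999. Stabilized column generation. Discrete Mathematics 194, 229–237.

Long, D.Z., Qi, J., Zhang, A., 2024. Supermodularity in two-stage distributionally robust optimization. Management Science 70, 1394–1409.

Magnanti, T.L., Wong, R.T., 1981. Accelerating Benders decomposition: Algorithmic enhancement and model selection criteria. Operations Research 29, 464–484.

Nesterov, Y., 2004. Introductory Lectures on Convex Optimization: A Basic Course. Kluwer.

Qi, J., Yang, C., 2026. Connecting extreme-point generation and decision rules in two-stage distributionally robust optimization. arXiv:2608.06821.

Saif, A., Delage, E., 2021. Data-driven distributionally robust capacitated facility location problem. European Journal of Operational Research 291, 995–1007.

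Shah, P., Dey, S.S., Molinaro, M., 2024. Non-monotonicity of branching rules with respect to linear relaxations. arXiv:2402.05213.

Tan, T., Xie, R., Xu, X., Chen, Y., 2024. A robust optimization method for power systems with decision-dependent uncertainty. Energy Conversion and Economics 5, 133–145.

Thiele, A., Terry, T., Epelman, M., 2009. Robust linear optimization with recourse. Technical report, Optimization Online.

Tsang, M.Y., Shehadeh, K.S. Algorithmic approaches for identifying the trade-off between pessimism and optimism in a stochastic fixed charge facility location problem. Preprint, Optimization Online.

Tsang, M.Y., Shehadeh, K.S., Curtis, F.E., 2023. An inexact column-and-constraint generation method to solve two-stage robust optimization problems. Operations Research Letters 51, 92–98.

Zeng, B., Zhao, L., 2013. Solving two-stage robust optimization problems using a column-and-constraint generation method. Operations Research Letters 41, 457–461.
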